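# Noisy Bisection in Every Dimension: Optimal Linear Convergence for Sharp Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how many stochastic subgradients are needed to minimize a convex function with sharp growth. Let $\kappa\ge2$ be the ratio of the subgradient bound to the growth slope, and let $\epsilon_0$ bound the initial error. To reach error $\epsilon$ with probability $1-\delta$, the method of Xu, Lin and Yang pays the product of $\log(\epsilon_0/\epsilon)$ and $\log(1/\delta)$. We show that for small $\epsilon/\epsilon_0$ and $\delta$ the minimax complexity is $\Theta(\kappa^2(\log(\epsilon_0/\epsilon)+\log(1/\delta)))$ in every dimension. In particular, the expected error can decay geometrically.

Our main tool is a dimension-free form of probabilistic bisection. It satisfies an adversarial regret bound in which each round is divided by its smoothed distance to the comparator. For bounded subgradients, a bounded domain and a unique minimizer, it attains the optimal exponential rate without knowing the growth slope, even if an adversary replaces a small constant times $1/\kappa$ of the responses. If the slope is also known and nothing is corrupted, the leading constant is within a factor tending to $\pi/2$ of optimal as $\kappa\to\infty$.

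## 1. Introduction

We consider the stochastic convex problem
$$\min_{w\in\mathcal K}F(w)\triangleq \mathrm E_\xi[f(w;\xi)],\tag{1}$$
which is accessed only through stochastic subgradients of size at most $G$. The problem is *sharp* if the distance from $w$ to the optimal set is at most $c(F(w)-F_*)$. Polyhedral problems, such as $\ell_1$ regularized empirical hinge loss minimization, have this property. Write $\kappa=cG$.

With exact subgradients, $O(\kappa^2\log(\epsilon_0/\epsilon))$ steps reduce the error from $\epsilon_0$ to $\epsilon$ (Yang and Lin, 2018). Xu, Lin and Yang (2017) extended this to noisy subgradients. Their accelerated stochastic subgradient method (ASSG) searches in regions that shrink on a fixed schedule. For sharp problems it succeeds with probability $1-\delta$ after
$$O\Big(\kappa^2\log\frac{\epsilon_0}{\epsilon}\cdot\log\frac{\log(\epsilon_0/\epsilon)}{\delta}\Big)$$
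steps.

The logarithms multiply because every stage has to succeed. This matters for the expected error, where one must take $\delta$ of order $\epsilon$. The resulting bound after $T$ steps decays only exponentially in $\sqrt T$. Indeed, the preprint of that work (Xu et al., 2016) withdraws the expectation bound of an earlier paper on linear convergence, and its Corollary 3 gives a replacement with two logarithms.

This leaves a basic question: can a stochastic subgradient method converge linearly in expectation on every sharp problem? We answer it with the following results.

- **Linear convergence in expectation (Theorem 1).** If $c$ is known, $O(\kappa^2\log(\epsilon_0/\epsilon))$ ordinary projected steps give expected error $\epsilon$. The optimal set is arbitrary, and the subgradients need only a bounded second moment.
- **A distance-normalized regret bound (Theorem 2).** We give an online algorithm such that, for all vectors $\|g_t\|\le G$, all $u\in\mathcal K$ within distance $D$ of the starting point, and all $\rho\in(0,D]$,
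$$\sum_{t=1}^T\frac{\langle g_t,w_t-u\rangle}{\sqrt{\|w_t-u\|^2+\rho^2}}\le 8G\sqrt{T\Big(1+\log\frac{3D}\rho\Big)}.\tag{2}$$
- **Unknown growth and corrupted responses (Theorem 3).** For bounded subgradients and a unique minimizer, (2) turns the product of logarithms into a sum under any local growth condition. The algorithm needs neither the growth parameters nor $\epsilon$ and $\delta$, and corruptions cost an additive term.
- **The leading constant (Theorem 4).** For bounded, uncorrupted subgradients, a unique sharp minimizer and known $c$, about $\pi\kappa^2\log(1/\epsilon)$ queries suffice as $\epsilon\to0$.
- **Lower bounds (Theorems 5 and 6).** For sharp problems with $\kappa\ge2$ these orders are optimal, and $\pi\kappa^2$ cannot be replaced by less than $2\kappa^2-1$. A method whose output is a predetermined linear combination of the subgradients cannot converge linearly in expectation.

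The idea behind (2) is to run a one-dimensional noisy bisection along every direction at once. The next query is the point that agrees best with all of these searches.

## 2. Related Work

Linear convergence with exact subgradients goes back to Polyak (1969) and Goffin (1977). Davis, Drusvyatskiy and Charisopoulos (2024) analyze geometric step decay on sharp stochastic problems, in high probability and with extra logarithmic factors. Asi and Duchi (2019) obtain linear rates when the sample losses share their minimizers. We are not aware of a dimension-free linear rate in expectation under persistent noise.

Adaptation to unknown growth by shrinking regions is due to Juditsky and Nesterov (2014), and was extended to error bounds by Liu et al. (2018). Their high-probability bounds also multiply the two logarithms. Carmon and Hinder (2022) adapt to strong convexity at a doubly logarithmic cost. Jiang, Tang and Zhang (2026) give optimal parameter-free deterministic methods under quadratic growth.

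In one dimension our problem is noisy binary search; see Ramdas and Singh (2013) for the connection. There the additive complexity is classical (Horstein, 1963; Burnashev and Zigangirov, 1974; Feige et al., 1994; Waeber et al., 2013). Maintaining a density on $\mathbb R^d$, as in corruption-robust contextual search (Paes Leme et al., 2022), costs $d\log(1/\epsilon)$. We avoid the factor $d$.

Several of our ingredients are known. Algorithm 1 combines the proximal stages of ASSG-r, the regularized variant of ASSG, with the finite termination of proximal steps (Ferris, 1991) and with backtracking as in Feige et al. (1994) and Cartis and Scheinberg (2018). Algorithm 2 chooses queries in the manner of defensive forecasting (Vovk et al., 2005). It mixes learning rates as in Koolen and van Erven (2015) and handles constraints as in Cutkosky (2020). The Gaussian identity in Lemma 3 is familiar from one-bit compressed sensing (Plan and Vershynin, 2013).

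## 3. Preliminaries

Norms are Euclidean, logarithms are natural, and $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$. We set $\operatorname{sgn}(0)=1$. Let $\mathcal K_*$ be the optimal set and $\mathcal S_\epsilon=\{w\in\mathcal K:F(w)\le F_*+\epsilon\}$.

**Assumption 1.**

(a) $\mathcal K\subseteq\mathbb R^d$ is closed and convex, $F$ is convex, and $\mathcal K_*\neq\emptyset$.

(b) A query $w_t\in\mathcal K$ returns $g_t$. Given the past, its mean $\bar g_t$ is a subgradient of $F$ at $w_t$, and its second moment is at most $G^2$.

**Assumption 2.** $\|g_t\|\le G$ almost surely.

**Definition 1** (Xu et al., 2017). $F$ obeys the local growth condition (LGC) on $\mathcal S_\epsilon$, with $\theta\in(0,1]$ and $c>0$, if
$$\operatorname{dist}(w,\mathcal K_*)\le c\,(F(w)-F_*)^\theta\qquad\text{for all }w\in\mathcal S_\epsilon.\tag{3}$$

When $\theta=1$, convexity along the segment from $w$ to its projection on $\mathcal K_*$ extends (3) to all of $\mathcal K$. This is the sharp case. Since $F$ is $G$-Lipschitz, we may assume $\kappa=cG\ge1$.

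## 4. Main Results and Analysis

### 4.1. Self-Correcting Restarts with Known $c$

We first let the search radius move in both directions. A short proximal step indicates that the optimal set is within reach, and the radius is halved. A long step indicates that the radius is too small, and it is doubled.

> **Algorithm 1: self-correcting restarts**
>
> **Input:** $w_0\in\mathcal K$, $\epsilon_0\ge F(w_0)-F_*$, $c$, $G$, and the number of stages $K$.
>
> 1. Set $x=w_0$, $r=c\epsilon_0$ and $m=\lceil4\cdot10^4\kappa^2\rceil$.
> 2. Repeat $K$ times:
>    - Set $y_1=x$. For $t=1,\dots,m$, query $y_t$ and set $y_{t+1}=\Pi_{\mathcal K}\big[(1-\tfrac1t)y_t+\tfrac1t(x-cr\,g_t)\big]$.
>    - If $\|y_{m+1}-x\|\le r/2$, *accept*: $(x,r)\leftarrow(y_{m+1},r/2)$. Otherwise *reject*: $(x,r)\leftarrow(x,2r)$.
> 3. From $x$, take $m$ projected stochastic subgradient steps of size $r/(G\sqrt m)$.
>
> **Output:** the average $\widehat w$ of the $m$ query points in step 3.

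**Theorem 1.** Suppose Assumption 1 holds and $F$ is sharp with constant $c$. Algorithm 1 makes $(K+1)m$ queries and guarantees
$$\mathrm E[F(\widehat w)]-F_*\le(3/4)^K\epsilon_0.$$
Consequently, for $\epsilon\le\epsilon_0/2$, it finds an $\epsilon$-optimal solution with probability $1-\delta$ using $O(\kappa^2(\log(\epsilon_0/\epsilon)+\log(1/\delta)))$ queries.

We begin with a lemma about a single stage.

**Lemma 1.** Fix the state $(x,r)$, put $\beta=cr$, and let $p$ minimize $F(w)+\|w-x\|^2/(2\beta)$ over $\mathcal K$. Then:

(i) $\|x-p\|\le\operatorname{dist}(x,\mathcal K_*)$;

(ii) $\|x-p\|<r$ implies $p\in\mathcal K_*$;

(iii) $\Pr(\|y_{m+1}-p\|>r/10)\le1/100$.

*Proof.* Optimality of $p$ gives
$$\beta(F(w)-F(p))\ge\langle x-p,w-p\rangle\qquad\text{for all }w\in\mathcal K.\tag{4}$$
Let $x^*$ and $p^*$ be the projections of $x$ and $p$ on $\mathcal K_*$. Taking $w=x^*$ gives $\|x-p\|^2\le\langle x-p,x-x^*\rangle$, which proves (i). Taking $w=p^*$ gives
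$$r\|p-p^*\|\le\beta(F(p)-F_*)\le\|x-p\|\,\|p-p^*\|,$$
which proves (ii). Taking $w=x$ gives $\|x-p\|\le\beta G$.

Since projection is nonexpansive,
$$t^2\|y_{t+1}-p\|^2\le\|(t-1)(y_t-p)+(x-p-\beta g_t)\|^2.$$
The cross term has nonpositive conditional mean, because
$$\beta\langle\bar g_t,y_t-p\rangle\ge\beta(F(y_t)-F(p))\ge\langle x-p,y_t-p\rangle.$$
Also $\mathrm E\|x-p-\beta g_t\|^2\le4\beta^2G^2$. Summing over $t$ yields $\mathrm E\|y_{m+1}-p\|^2\le4\kappa^2r^2/m\le10^{-4}r^2$. Markov's inequality proves (iii). ∎

*Proof of Theorem 1.* Write $\Delta=\operatorname{dist}(x,\mathcal K_*)$ and define
$$V=\max\{r,\;25\Delta^2/r\}.$$
Let $V'$ be its value after one stage. Call the stage *good* if $\|y_{m+1}-p\|\le r/10$.

If a good stage accepts, then $\|x-p\|\le0.6r$, so $p\in\mathcal K_*$. The new distance is at most $r/10$, and hence $V'=r/2\le V/2$.

If a good stage rejects, then $\Delta\ge\|x-p\|>0.4r$. Thus $V=25\Delta^2/r>4r$, and $V'=V/2$.

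In any stage, rejection gives $V'\le2V$. Since $5\Delta$ and $r$ are both at most $\sqrt{Vr}$, acceptance gives
$$V'\le\max\Big\{\frac r2,\ \frac{2(5\Delta+2.5r)^2}{r}\Big\}\le25V.$$
By Lemma 1(iii), $\mathrm E[V'\mid\text{past}]\le(\frac12+\frac{25}{100})V=\frac34V$. Initially $V\le25c\epsilon_0$.

Given the final state, the standard bound for the averaged stochastic subgradient method shows that the expected error of step 3 is at most
$$\frac{G}{2\sqrt m}\Big(\frac{\Delta^2}r+r\Big)\le\frac{V}{200c}.$$
This proves the first claim. For the second, choose $K$ with $(3/4)^K\epsilon_0\le\epsilon\delta$ and apply Markov's inequality. ∎

### 4.2. Sliced Bisection

Algorithm 1 needs $c$ to set its stage length. We now develop a method with no stages. In this subsection the responses $g_t$ are arbitrary vectors of norm at most $G$.

Fix a scale $D>0$ and a finite set $Z\subset\mathbb R^d$ of initial guesses, normally $Z=\{w_0\}$. For a direction $\gamma\in\mathbb R^d$, let $\nu_\gamma$ be the uniform mixture of the Cauchy distributions with scale $D$ and centers $\langle\gamma,z\rangle$, $z\in Z$.

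A number $a$ represents a guess for the inner product of $\gamma$ with the solution. Given queries $w_i$ and adjusted responses $h_i$, define its score and a potential by
$$S_t(\gamma,a)=\sum_{i\le t}\langle h_i,\gamma\rangle\operatorname{sgn}(\langle\gamma,w_i\rangle-a),\qquad
\Psi_t(\lambda)=\mathrm E_\gamma\log\int e^{\lambda S_t(\gamma,a)}\,\nu_\gamma(da).$$
Here $\gamma\sim N(0,I_d)$ is only a variable of integration. The expectation is finite because $|S_t|\le\sum_i|\langle h_i,\gamma\rangle|$.

Let $P_{t,\lambda}$ be the law of $(\gamma,a)$ under which $\gamma\sim N(0,I_d)$ and, given $\gamma$, the law of $a$ is proportional to $e^{\lambda S_t(\gamma,a)}\nu_\gamma(da)$. Put
$$v_{t,\lambda}(w)=\mathrm E_{P_{t,\lambda}}\big[\gamma\operatorname{sgn}(\langle\gamma,w\rangle-a)\big].$$
Testing against unit vectors shows that $\|v_{t,\lambda}(w)\|\le\sqrt{2/\pi}$.

For integers $j\ge0$ with $2^j\le\sqrt T$, set
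$$\lambda_j=\frac{2^j}{2G\sqrt T},\qquad W_{t,j}=2^{-j-1}\exp\big(\Psi_t(\lambda_j)-2\lambda_j^2G^2t\big).$$
Let $P_t$ and $v_t$ be the averages of $P_{t,\lambda_j}$ and $v_{t,\lambda_j}$ with weights proportional to $\lambda_jW_{t,j}$.

> **Algorithm 2: sliced bisection**
>
> **Input:** $T$, $G$, $Z$, $D$.
>
> For $t=1,\dots,T$:
> 1. Find $w_t\in\mathcal K$ and $b_t\in\mathbb R^d$ such that
> $$\langle b_t,u-w_t\rangle\ge0\ \text{ for all }u\in\mathcal K,\qquad\|b_t-v_{t-1}(w_t)\|\le\frac1{5\sqrt T}.\tag{5}$$
> 2. Query $w_t$. Let $h_t$ be the projection of the response onto $\{h:\langle h,b_t\rangle\le0\}$.
>
> **Output:** take a smallest closed ball that is centered at a query and contains more than $T/2$ queries. Return the average $\widehat w$ of the queries in it.

Step 1 is always possible. Since $a$ has a conditional density, $v_{t-1}$ is the gradient of the convex function
$$\Phi(w)=\mathrm E_{P_{t-1}}\big[\,|\langle\gamma,w\rangle-a|-|a|\,\big].$$
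By dominated convergence, $\Phi$ has asymptotic slope $\sqrt{2/\pi}$ in every unit direction, so it attains its minimum on $\mathcal K$. A minimizer $w_t$ and $b_t=v_{t-1}(w_t)$ satisfy (5). We call this the *exact choice*.

Define
$$L(u,\rho)=1+\log|Z|+\log\frac{D^2+\operatorname{dist}(u,Z)^2+\rho^2}{D\rho}.$$

**Theorem 2.** Let $\mathcal K$ be closed and convex, and let the responses be arbitrary, possibly adaptive, with $\|g_t\|\le G$. Algorithm 2 satisfies, simultaneously for all $u\in\mathcal K$ and $\rho>0$,
$$R(u,\rho)\triangleq\sum_{t=1}^T\frac{\langle g_t,w_t-u\rangle}{\sqrt{\|w_t-u\|^2+\rho^2}}\le8G\sqrt{T\,L(u,\rho)}.$$

**Remark.** Ordinary regret is dominated by the queries farthest from $u$. In $R(u,\rho)$, every query at distance well above $\rho$ counts only through its direction from $u$. The bound therefore remains informative when $\rho$ is exponentially small in $T$.

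The proof compares upper and lower bounds on the potential. We have $h_t=g_t-\tau_tb_t$ for some $\tau_t\ge0$. Hence, by (5),
$$\|h_t\|\le G,\qquad\langle h_t,b_t\rangle\le0,\qquad\langle h_t,w_t-u\rangle\ge\langle g_t,w_t-u\rangle\quad(u\in\mathcal K).\tag{6}$$

**Lemma 2.** For every $\lambda>0$,
$$\Psi_t(\lambda)\le\Psi_{t-1}(\lambda)+\lambda\langle h_t,v_{t-1,\lambda}(w_t)\rangle+\lambda^2G^2/2.$$

*Proof.* Fix $\gamma$, draw $a$ from its conditional law under $P_{t-1,\lambda}$, and put $\sigma=\operatorname{sgn}(\langle\gamma,w_t\rangle-a)$. By Hoeffding's lemma, the increment of the logarithm inside $\Psi$ is
$$\log\mathrm E_a\,e^{\lambda\langle h_t,\gamma\rangle\sigma}\le\lambda\langle h_t,\gamma\rangle\,\mathrm E_a\sigma+\lambda^2\langle h_t,\gamma\rangle^2/2.$$
Integrate over $\gamma$ and use $\mathrm E_\gamma\langle h_t,\gamma\rangle^2=\|h_t\|^2$. ∎

**Lemma 3.** For all $\lambda,\rho>0$ and $u\in\mathcal K$,
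$$\Psi_T(\lambda)\ge\lambda\sqrt{2/\pi}\,R(u,\rho)-L(u,\rho)+1.$$

*Proof.* Let $Q_\gamma$ be the law of $a=\langle\gamma,u\rangle+\rho\zeta$, where $\zeta$ is an independent standard normal variable. The Gibbs variational inequality gives
$$\Psi_T(\lambda)\ge\lambda\,\mathrm E_{\gamma,\zeta}S_T(\gamma,a)-\mathrm E_\gamma\mathrm{KL}(Q_\gamma\|\nu_\gamma).$$

Centered jointly Gaussian variables satisfy $\mathrm E[X\operatorname{sgn}Y]=\sqrt{2/\pi}\,\mathrm E[XY]/\sqrt{\mathrm EY^2}$. Apply this to $X=\langle h_t,\gamma\rangle$ and $Y=\langle\gamma,w_t-u\rangle-\rho\zeta$. Together with (6), it gives
$$\mathrm E_{\gamma,\zeta}S_T=\sqrt{\frac2\pi}\sum_{t=1}^T\frac{\langle h_t,w_t-u\rangle}{\sqrt{\|w_t-u\|^2+\rho^2}}\ge\sqrt{\frac2\pi}\,R(u,\rho).$$

Let $z\in Z$ be nearest to $u$. The density of $\nu_\gamma$ is at least
$$\frac{D}{\pi|Z|\,\big(D^2+(a-\langle\gamma,z\rangle)^2\big)}.$$
The entropy of $Q_\gamma$ is $\log(\rho\sqrt{2\pi e})$, and $\mathrm E_{\gamma,\zeta}(a-\langle\gamma,z\rangle)^2=\|u-z\|^2+\rho^2$. By Jensen's inequality and $\pi<\sqrt{2\pi e}$,
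$$\mathrm E_\gamma\mathrm{KL}(Q_\gamma\|\nu_\gamma)\le\log\frac{\pi|Z|(D^2+\|u-z\|^2+\rho^2)}{\sqrt{2\pi e}\,D\rho}\le L(u,\rho)-1.\qquad∎$$

*Proof of Theorem 2.* Fix $t$. Put $\alpha=G/(5\sqrt T)$ and
$$x_j=\lambda_j\big(\langle h_t,v_{t-1,\lambda_j}(w_t)\rangle-\alpha\big).$$
By (5) and (6), $\langle h_t,v_{t-1}(w_t)\rangle\le\alpha$. By the definition of $v_{t-1}$, this says $\sum_jW_{t-1,j}x_j\le0$.

Since $\sqrt{2/\pi}+1/5<1$, we have $|x_j|\le\lambda_jG\le1/2$. Also $\lambda_j\alpha\le\frac25\lambda_j^2G^2$. Lemma 2 and the inequality $e^{x-x^2}\le1+x$, valid for $|x|\le1/2$, give
$$W_{t,j}\le W_{t-1,j}\,e^{x_j-\lambda_j^2G^2}\le W_{t-1,j}(1+x_j).$$
Thus $\sum_jW_{t,j}$ never increases. It starts below $1$, so
$$\Psi_T(\lambda_j)\le(j+1)\log2+4^j/2\qquad\text{for every }j.$$

Write $L=L(u,\rho)\ge1$. If $L>T$, the claim follows from $R\le GT$. Otherwise choose $j$ with $2^j\le\sqrt L<2^{j+1}$. Lemma 3 yields
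$$R(u,\rho)\le G\sqrt{2\pi T}\Big(\frac{L+j\log2}{2^j}+2^{j-1}\Big)\le3G\sqrt{2\pi TL}\le8G\sqrt{TL}.\qquad∎$$

**Remark (computation).** Our theorems count queries. Step 1 can also be reduced to one least absolute deviations regression over $\mathcal K$ with $\mathrm{poly}(d,T)$ data points, at the cost of a total failure probability $e^{-T}$.

For fixed $\gamma$, the score is a step function with at most $T$ jumps, so its integral is explicit and $a$ can be sampled exactly. The integrand of $\Psi_t(\lambda_j)$ has sub-Gaussian norm $O(T)$. Hence $\mathrm{poly}(T)$ samples estimate each potential within $1/(50\sqrt T)$, which changes $v_t$ by at most $1/(10\sqrt T)$.

Draw $N$ pairs from the estimated mixture. Let $w_t$ minimize $\frac1N\sum_i|\langle\gamma_i,w\rangle-a_i|$ over $\mathcal K$, and let $b_t$ be the subgradient certifying optimality. For a unit vector $e$, the number $\langle b_t,e\rangle$ is at most the empirical directional derivative. That derivative is a fixed linear combination of empirical means of functions $\langle\gamma,e\rangle_\pm\mathbf 1_H$, where $H$ is a halfspace or all of $\mathbb R^{d+1}$.

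The superlevel sets of these functions have VC dimension $O(d)$. Integrating the VC inequality over levels up to $A=O(\sqrt{d+T+\log N})$, which bounds all $\|\gamma_i\|$, gives uniform error $O(A\sqrt{(d+T)/N})$. Polynomial $N$ makes this at most $1/(10\sqrt T)$, and (5) follows.

### 4.3. Unknown $c$, Unknown $\theta$ and Corrupted Responses

We return to stochastic subgradients and add an adversary. After seeing the past and $g_t$, it hands the algorithm a vector $\tilde g_t$, subject to
$$\|\tilde g_t\|\le G,\qquad\sum_{t=1}^T\|\tilde g_t-g_t\|\le\Gamma.$$
The uncorrupted case is $\Gamma=0$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and $\mathcal S_\epsilon$ lies in the ball of radius $B>0$ about a minimizer $w_*$. If
$$T\ge32000\,\frac{G^2B^2}{\epsilon^2}\Big(L(w_*,B)+\log\frac1\delta\Big)+22\,\frac{B\Gamma}\epsilon,\tag{7}$$
then with probability at least $1-\delta$ Algorithm 2 returns $\widehat w$ with $F(\widehat w)-F_*\le\epsilon$.

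In particular, suppose $F$ is sharp with a unique minimizer, $\mathcal K$ has diameter at most $D$, $Z=\{w_0\}\subset\mathcal K$, and $\Gamma\le T/(44c)$. Then
$$\mathrm E[F(\widehat w)]-F_*\le6GD\exp\Big(-\frac{T}{128000\,\kappa^2}\Big).\tag{8}$$

**Remark.** The algorithm uses none of $B,c,\theta,\epsilon,\delta,\Gamma$. Under the LGC (3) with a unique minimizer, we can take $B=c\epsilon^\theta$. If $D\ge\max\{\|w_0-w_*\|,B\}$, the complexity is
$$O\left(\frac{c^2G^2}{\epsilon^{2(1-\theta)}}\Big(\log\frac{2D}{c\epsilon^\theta}+\log\frac1\delta\Big)+\frac{c\,\Gamma}{\epsilon^{1-\theta}}\right).$$
We claim optimality of this expression only for $\theta=1$. In that case (8) holds even if any $T/(88\kappa)$ responses are replaced, at times chosen by the adversary.

*Proof.* Put $s=\epsilon/B$ and
$$e_t=\frac{w_t-w_*}{\sqrt{\|w_t-w_*\|^2+B^2}}.$$
The vector $e_t$ is determined before $g_t$ is drawn, and $\|e_t\|\le1$. Apply Theorem 2 to the $\tilde g_t$, and the Azuma–Hoeffding inequality to $\langle g_t,e_t\rangle\in[-G,G]$. With probability at least $1-\delta$,
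$$\sum_{t=1}^T\langle\bar g_t,e_t\rangle\le8G\sqrt{TL(w_*,B)}+G\sqrt{2T\log(1/\delta)}+\Gamma\le\frac{sT}{11}.\tag{9}$$
The last step uses (7), the bound $8\sqrt x+\sqrt{2y}\le\sqrt{66(x+y)}$, and $66\cdot22^2<32000$.

Every term on the left of (9) is nonnegative. If $\|w_t-w_*\|>B$, convexity and the hypothesis on $\mathcal S_\epsilon$ give
$$\langle\bar g_t,w_t-w_*\rangle\ge F(w_t)-F_*\ge s\|w_t-w_*\|.\tag{10}$$
Such a query contributes at least $s/\sqrt2$. Hence more than $T/2$ queries lie within distance $B$ of $w_*$.

The ball selected by the algorithm therefore has radius at most $2B$, and it contains one of these queries. Let $I$ index the queries in that ball. They all lie within $5B$ of $w_*$. By convexity and (9),
$$F(\widehat w)-F_*\le\frac1{|I|}\sum_{t\in I}\langle\bar g_t,w_t-w_*\rangle\le\frac2T\sqrt{26}\,B\cdot\frac{sT}{11}\le\epsilon.$$

For (8), let $y=T/(128000\kappa^2)-1.05$. If $y\le0$, the claim follows from $F(\widehat w)-F_*\le GD$. Otherwise take $B=De^{-y}$, $\epsilon=B/c$ and $\delta=e^{-y}$. Then $L(w_*,B)\le y+2.1$, so each term in (7) is at most $T/2$. The expected error is at most $\epsilon+\delta GD\le2GDe^{-y}$, which implies (8). ∎

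**Remark.** The conclusion $\|\widehat w-w_*\|\le5B$ does not need a convex objective. It uses only that $\langle\bar g_t,w_t-w_*\rangle$ is nonnegative, and is at least $s\|w_t-w_*\|$ outside the ball of radius $B$. It thus applies to stochastic root finding with any field satisfying these two inequalities, even one that changes with time.

### 4.4. The Leading Constant

With exact subgradients and known $F_*$, Polyak's method multiplies the distance to the solution by at most $\sqrt{1-\kappa^{-2}}$ per step. For large $\kappa$ this gives about $2\kappa^2\log(1/\epsilon)$ steps. Under bounded noise, sliced bisection comes within a factor $\pi/2$ of that guarantee.

**Theorem 4.** Suppose Assumptions 1 and 2 hold, responses are uncorrupted, and $F$ is sharp with a unique minimizer $w_*$. Let $c$, $G$ and $D\ge\|w_0-w_*\|$ be known, and let $\epsilon\le D/c$. For every $\eta>0$, an $\epsilon$-optimal solution can be found with probability $1-\delta$ using at most
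$$(1+\eta)\,\pi\kappa^2\log\frac D{c\epsilon}+C_\eta\,\kappa^2\log\frac2\delta$$
queries, where $C_\eta$ depends only on $\eta$.

*Proof.* Fix $\alpha\in(0,1/2)$ and put
$$\rho=\frac{c\epsilon}5,\qquad \ell=1+\log\frac{3D}{\alpha\rho},\qquad T=\Big\lceil\frac{\kappa^2}{(1-\alpha)^4}\Big(\sqrt{\pi\ell}+\sqrt{2\log(2/\delta)}\Big)^2\Big\rceil.$$

*First phase.* Run Algorithm 2 with $Z=\{w_0\}$ and the exact choice, replacing the mixture by the single learning rate $\lambda=\sqrt{2\ell/T}/G$. Lemma 2 and (6) give $\Psi_T(\lambda)\le\lambda^2G^2T/2=\ell$. Since $L(w_*,\alpha\rho)\le\ell$, Lemma 3 gives
$$R(w_*,\alpha\rho)\le G\sqrt{\pi T\ell}.$$

Argue as in (9) and (10), with smoothing radius $\alpha\rho$. Each query farther than $\rho$ from $w_*$ contributes at least $1/(c\sqrt{1+\alpha^2})\ge(1-\alpha)/c$. With probability $1-\delta/2$, the number of such queries is therefore at most
$$\frac{\kappa\sqrt T}{1-\alpha}\Big(\sqrt{\pi\ell}+\sqrt{2\log(2/\delta)}\Big)\le(1-\alpha)T.$$

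*Second phase.* Call a query *popular* if at least $\alpha T$ queries lie within $2\rho$ of it. Let $Z'$ be a maximal set of popular queries with pairwise distances above $4\rho$. The corresponding balls are disjoint, so $|Z'|\le1/\alpha$. If $Z'$ is empty, return $w_0$.

On the event above, at least $\alpha T$ queries lie within $\rho$ of $w_*$, and each of them is popular. Hence $\operatorname{dist}(w_*,Z')\le5\rho=c\epsilon$.

Run Algorithm 2 afresh with guesses $Z'$ and scale $c\epsilon$. Now $L(w_*,c\epsilon)\le1+\log(3/\alpha)$. By Theorem 3, another $O(\kappa^2\log(2/(\alpha\delta)))$ queries give error $\epsilon$ with probability $1-\delta/2$.

Finally, use $(x+y)^2\le(1+\alpha)x^2+(1+1/\alpha)y^2$ in the definition of $T$, and choose $\alpha$ with $(1+\alpha)(1-\alpha)^{-4}\le1+\eta$. ∎

## 5. Lower Bounds

Both lower bounds use a one-dimensional family, which embeds in any dimension. For $\kappa\ge2$ and $u\in\mathbb R$, let
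$$f(w;\xi)=\begin{cases}G|w-u|&\text{with probability }1/\kappa,\\ \pm Gw&\text{with probability }(1-1/\kappa)/2\text{ each.}\end{cases}\tag{11}$$
Then $F(w)=|w-u|/c$ with $c=\kappa/G$. A response equals $+G$ with probability $\frac12(1+\operatorname{sgn}(w-u)/\kappa)$, and equals $-G$ otherwise.

The first result transfers the classical converse for noisy search to our setting. We include the proof for completeness.

**Theorem 5.** Let $\kappa\ge2$, $\mathcal K=[0,D]$, $\epsilon_0=D/c$ and $\epsilon\le\epsilon_0/3$. Suppose a randomized algorithm makes $T$ subgradient queries and is $\epsilon$-optimal with probability $1-\delta$ on every instance (11) with $u\in\mathcal K$. Then
$$T\ge(2\kappa^2-1)\Big((1-\delta)\log\frac{\epsilon_0}{3\epsilon}-\log2\Big)\qquad\text{and}\qquad T\ge(\kappa^2-1)\log\frac1{4\delta}.$$
If $\delta<1/4$ and the guarantee holds under corruption $\Gamma$, then also $T\ge c\Gamma/4$.

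*Proof.* Take $M=\lfloor\epsilon_0/(3\epsilon)\rfloor+1\ge2$ values of $u$, spaced $3c\epsilon$ apart. Their success events are disjoint. Let $\mathbb P_u$ be the law of the run on instance $u$, and let $\mathbb Q$ be its law when the responses are independent and uniform on $\{\pm G\}$. The chain rule gives
$$\mathrm{KL}(\mathbb P_u\|\mathbb Q)=T\sum_{k\ge1}\frac{\kappa^{-2k}}{2k(2k-1)}\le\frac T{2\kappa^2-1}.$$
Fano's inequality proves the first bound.

Some $u$ has a failure event $E$ with $\mathbb Q(E)\ge1/2$. For $\Lambda=d\mathbb P_u/d\mathbb Q$, conditioning round by round gives $\mathrm E_{\mathbb Q}\Lambda^{-1}=(1-\kappa^{-2})^{-T}$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P_u(E)\,\mathrm E_{\mathbb Q}\Lambda^{-1}\le\delta\,e^{T/(\kappa^2-1)}.$$
This proves the second bound.

For the third, the adversary flips each response equal to $G\operatorname{sgn}(w_t-u)$ with probability $1/(\kappa+1)$, as long as its budget allows. With an unlimited budget the run has law $\mathbb Q$, and the expected cost is $T/c$. If $\Gamma\ge4T/c$, the budget suffices with probability at least $3/4$. The failure probability for the same $u$ is then at least $1/4$. ∎

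The next result shows that a fixed linear schedule cannot give a linear rate in expectation.

**Theorem 6.** Consider (11) with $\kappa\ge2$, $\mathcal K=\mathbb R$, $G=1$ and $u=1$. Suppose a method queries arbitrarily and returns $\widehat w=-\sum_{t\le T}a_tg_t$ with deterministic coefficients $a_t$. Then
$$\mathrm E[F(\widehat w)]-F_*\ge16^{-\lceil\sqrt T\rceil}/\kappa.$$

**Remark.** For methods started at $0$, this covers all predetermined step sizes, momentum, averaging and restarts, including ASSG-r. They need $\Omega(\log^2(1/\epsilon))$ queries on this instance as $\epsilon\to0$.

*Proof.* Let $n=\lceil\sqrt T\rceil$ and $A_k=\sum_{t>kn}|a_t|$, so that $A_n=0$. If $A_0\le1/2$, then $|\widehat w-1|\ge1/2$ always. Otherwise let $k<n$ be the first index with $A_{k+1}\le A_k/4$. Then $A_k\ge4^{-k}A_0\ge2\cdot4^{-n}$.

Condition on the first $kn$ responses. In the next block of at most $n$ rounds, two opposite sign patterns shift the partial sum by $\pm(A_k-A_{k+1})$. One of them leaves it at distance at least $3A_k/4$ from $1$. Every pattern has conditional probability at least $4^{-n}$. The remaining terms move the sum by at most $A_k/4$. Thus $|\widehat w-1|\ge A_k/2\ge4^{-n}$ with probability at least $4^{-n}$. ∎

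## 6. Conclusion

We have shown that sharp stochastic convex problems admit linear convergence in expectation, and that accuracy and confidence contribute additively to their complexity. For bounded subgradients and a unique minimizer, one regret inequality also gives adaptation to unknown growth and tolerance of corruptions.

Three questions remain open. The first is whether (8) holds for arbitrary optimal sets when $c$ is unknown. The second is whether (2) can be achieved at the cost per step of a subgradient method. The third is where the best dimension-free leading constant lies between $2$ and $\pi$.
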